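# Multigrid for inconsistent, fully sampled tomographic systems: Resolution-independent convergence with suitably ordered column sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the V-cycle for least squares problems of planar tomography in which the coarse matrices are obtained by merging four pixels and the smoother is one Kaczmarz sweep over the columns. Consider the strip-integral matrix of an $N\times N$ image, with views and detector cells oversampled by a sufficiently large absolute constant. We prove that there is a fixed order of the pixels for which the cycle contracts at a rate independent of $N$, for all data, consistent or not. The order is explicit if the detector cells are finer by a further factor $\log N$. For the usual raster order the contraction factor is at most $1-1/(C\log^2N)$, and this is sharp under logarithmic oversampling. A damped cycle has factor at most $1-1/(C\log^4N)$ for every matrix spectrally equivalent to the Radon transform, with $C$ depending on the equivalence constants. We also obtain a uniformly convergent V-cycle with pointwise Gauss–Seidel smoothing for the single layer operator on a square.

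**MS Classification:** 65F10, 65F20, 65N55, 65R32

**Key words and phrases:** algebraic multigrid, smoothing property, column relaxation, inconsistent least squares problems, Radon transform, operators of negative order.

## 1 Introduction

The theory of algebraic multigrid, as founded by Brandt [4], combines a smoothing property of the relaxation with an approximation property of the coarse grids. Popa [14] began to extend it to the problem

$$\|Ax-b\|=\min! \tag{1}$$

with computerized tomography as the intended application. He proved smoothing inequalities for the Kaczmarz and Kaczmarz Extended (KE) relaxations. He also studied a least squares correction step whose coarse matrix is formed, as in [15], by adding the columns of four adjacent pixels. The report leaves open whether these elements can give a convergence rate independent of the resolution.

There is a well known reason to doubt it. In tomography $A^TA$ represents an operator of order $-1$, so its small eigenvalues belong to oscillatory images, which a coarse grid cannot represent. On this basis, and from experiments with SIRT smoothing, Cools et al. [6] conclude that standard multigrid is ineffective for tomography. Standard smoothers are likewise regarded as unsuitable for boundary integral operators of negative order [7]. The known remedies change the method. They use an $H^{-1}$ inner product [3], distributive relaxation [5], or specially constructed preconditioners [12, 17]. On the other hand, Sauer and Bouman [16] found by a frequency analysis that Gauss–Seidel pixel updates reduce high frequencies quickly, and they used such updates in a multigrid algorithm [2]. We know of no proof of a resolution-independent rate for a cycle of this kind.

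We give such a proof. We keep the coarse matrices of [14] and smooth with the first half of KE, the sweep over the columns. Like the correction step, this sweep consists of orthogonal projections of the residual. The only new algorithmic element is the order of the pixels. They are visited in $8\times8$ tiles, whose boundaries are staggered from one level to the next.

**Main result** (theorem 6). Let $A$ be the strip-integral matrix for $N\times N$ pixels of side $h=1/N=2^{-J}$. Suppose that there are $p\ge\kappa N$ equally spaced views and that the strips have width $\delta\le h/\kappa$, where $\kappa$ is a sufficiently large absolute constant. Then, for suitable fixed orders of the tiles and every $b$, the errors $e,\bar e$ before and after one V-cycle satisfy

$$\|A\bar e\|^2\le\Big(1-\frac1C\Big)\|Ae\|^2 \tag{2}$$

with an absolute constant $C$. If also $\delta\le h/J$, the explicit Z-order of the tiles will do. If in addition $p\ge JN$, every order of the tiles will do. One cycle costs as much as a bounded number of multiplications by $A$.

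One-sweep bounds for cyclic relaxation on a single grid, such as [11, 13, 19], cannot give (2). We show that the one-sweep factor is at least $1-C/N$ in every order. Independently sampled columns do give a resolution-independent rate in expectation, by [8] and the stability estimate proved below. The point of (2) is that it is a deterministic bound for a stationary multigrid iteration. We do not optimize constants, and we do not analyse row sweeps.

Section 2 defines the cycle and recalls some classical facts. Sections 3 and 4 prove the smoothing and approximation properties. Section 5 derives convergence estimates under two abstract assumptions, together with lower bounds. Section 6 verifies the assumptions for strip, line-length and weighted matrices.

## 2 The V-cycle - definitions and classical results

Throughout, $C$ denotes positive absolute constants. Let $\Omega=[0,1)^2$, $J\ge3$, $N=2^J$, $h_\ell=2^{-\ell}$ and $h=h_J$. The *pixels of level* $\ell$ are the dyadic squares $P\subset\Omega$ of side $h_\ell$. The space $V_\ell$ is spanned by their indicator functions $\chi_P$. We regard $A$ as a linear map $V_J\to\mathbb R^m$. The matrix of level $\ell$ has the columns $A\chi_P$, which we suppose nonzero. For $\ell<J$ each is the sum of four columns of level $\ell+1$, as in [14, section 5.1].

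We write $\langle\cdot,\cdot\rangle,\|\cdot\|$ for the Euclidean product and norm, and $(\cdot,\cdot),\|\cdot\|_0$ for those of $L^2$. Put

$$a(u,v)=\langle Au,Av\rangle,\qquad Ku(y)=\int_\Omega\frac{u(z)}{|y-z|}\,dz,\qquad g(u,v)=(Ku,v),\qquad f=a-g .$$

Let $R_\theta u(s)$ be the integral of $u$ over the line $y_1\cos\theta+y_2\sin\theta=s$, and let $\hat u(\xi)=\int u(y)e^{-iy\cdot\xi}dy$. It is classical (see [10]) that

$$\|u\|_*^2:=g(u,u)=\int_0^\pi\|R_\theta u\|_0^2\,d\theta=\frac1{2\pi}\int_{\mathbb R^2}\frac{|\hat u(\xi)|^2}{|\xi|}\,d\xi . \tag{3}$$

For $u\in V_\ell$, the transform $\hat u$ is a trigonometric polynomial multiplied by $\prod_{i=1}^2\sin(h_\ell\xi_i/2)/(h_\ell\xi_i/2)$. This factor is at least $4/\pi^2$ on the square $|\xi_1|,|\xi_2|\le\pi/h_\ell$. Restricting (3) to that square and using Parseval's identity gives

$$\|u\|_*^2\ge\tfrac15h_\ell\|u\|_0^2,\qquad u\in V_\ell. \tag{4}$$

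On each level we choose an order $\preceq$ of the pixels.

**V-cycle with step $t$.** Let $x\in V_J$. For $\ell=0,1,\dots,J$ do the following.

1. Set $c_\ell=0$. For the pixels $P$ of level $\ell$, in order, set
$$c_\ell\leftarrow c_\ell+\frac{\langle b-A(x+c_\ell),A\chi_P\rangle}{\|A\chi_P\|^2}\,\chi_P .$$
2. Set $x\leftarrow x+t\,c_\ell$.

Unless stated otherwise, $t=1$. This is the V-cycle in which the correction precedes a single relaxation sweep. The sweep is the Gauss–Seidel method for the normal equations. Its action on the residual is the map $\Phi$ of the KE algorithm in [14].

Let $x_{LS}$ be a solution of (1), and let $x,\bar x$ be the iterates before and after the cycle. Put $e=x_{LS}-x$ and $\bar e=x_{LS}-\bar x$. For a bilinear form $q$ on $V_\ell$, define its triangular part by

$$q^\triangle(c,w)=\sum_{P'\preceq P}q(c\chi_{P'},w\chi_P).$$

For $c\in V_\ell$ let $d_\ell(c)=\sum_Pa(c\chi_P,c\chi_P)$. The following identities are standard in the theory of subspace corrections (compare [18]).

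**Lemma 1** *For every $b$ and all $w_\ell\in V_\ell$,*

$$D:=\|Ae\|^2-\|A\bar e\|^2=\sum_\ell\big[t\,d_\ell(c_\ell)+t(1-t)\,a(c_\ell,c_\ell)\big], \tag{5}$$

$$a\Big(e,\sum_\ell w_\ell\Big)=\sum_\ell a^\triangle(c_\ell,w_\ell)+t\sum_{k<\ell}a(c_k,w_\ell). \tag{6}$$

**Proof.** Let $e_\ell=e-t\sum_{k<\ell}c_k$. The vector $b-Ax_{LS}$ is orthogonal to the range of $A$, and the residual just after the update of $P$ is orthogonal to $A\chi_P$. Hence

$$a(e_\ell,w)=a^\triangle(c_\ell,w),\qquad w\in V_\ell . \tag{7}$$

This gives (6). It also gives $2a(e_\ell,c_\ell)=a(c_\ell,c_\ell)+d_\ell(c_\ell)$, and (5) follows by expanding $\|A(e_\ell-tc_\ell)\|^2$. ∎

We shall use the block argument for triangular truncation (see [11, 13]). Let $\|q\|_S$ be the norm of $q$, with respect to $\|\cdot\|_0$, on the functions in $V_\ell$ supported in $S$. Let $S$ run through disjoint intervals of the order, each cut into at most $r$ consecutive parts $S_1,S_2,\dots$. The terms of $q^\triangle(c,w)$ with $P',P$ in the same $S$ but in different parts satisfy

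$$\Big|\sum_S\sum_iq(c\chi_{S_1\cup\dots\cup S_{i-1}},w\chi_{S_i})\Big|\le r\max_S\|q\|_S\,\|c\|_0\|w\|_0 , \tag{8}$$

by the Cauchy–Schwarz inequality. We also need the paving theorem of Marcus, Spielman and Srivastava [9]. Its non-Hermitian form follows by paving the Hermitian and skew-Hermitian parts and taking a common refinement.

**Theorem 1** ([9]) *There is an integer $r_0$ such that the index set of any square matrix $H$ with zero diagonal can be split into at most $r_0$ classes whose principal submatrices have spectral norm at most $\|H\|/2$.*

## 3 Smoothing property of column relaxation for tile orders

**Definition 1** *The* **tiles** *of level $\ell$ are obtained by cutting $\Omega$ along the lines on which $y_1$ or $y_2$ is an odd multiple of $4h_\ell$. A* **tile order** *is an order of the pixels in which each tile is completed before the next is begun.*

Interior tiles have $8\times8$ pixels. For $\ell\le2$ the only tile is $\Omega$. The order inside each tile is arbitrary. We consider three ways of ordering the tiles.

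- The *row-wise tile order* takes them row by row, from left to right.
- The *Z-order* halves the array of tiles in both directions, as evenly as possible. It visits the resulting parts in turn and orders each part in the same way.
- The *random tile order* uses a uniformly random permutation of the tiles, drawn anew for each sweep.

The *raster order* takes the pixels row by row from the bottom, each row from left to right. For $\ell\ge3$ it is not a tile order.

Let $W_1=V_1$, and for $\ell\ge2$ let

$$W_\ell=\Big\{w\in V_\ell:\ \int_Tw=\int_Ty_1w=\int_Ty_2w=0\ \text{ for every tile }T\text{ of level }\ell\Big\}.$$

These spaces occur only in the proofs. Vanishing moments make potentials decay quickly, as is familiar from [1, 5]. A tile order is useful because, at any moment of the sweep, it has destroyed the vanishing moments on at most one tile.

**Proposition 1** *Let $w\in W_\ell$ and $c\in V_\ell$. Then*

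$$\|Kw\|_{L^2(\Omega)}\le Ch_\ell\|w\|_0,\qquad \|w\|_*^2\le Ch_\ell\|w\|_0^2 . \tag{9}$$

*For every tile order,*

$$|g^\triangle(c,w)|\le Ch_\ell\|c\|_0\|w\|_0 . \tag{10}$$

*For the raster order, (10) holds with $C\ell$ in place of $C$.*

**Proof. Step 1.** Let $z_T$ be the centre of the tile $T$. Put $w_T=w\chi_T$ and $\rho_T(y)=(1+|y-z_T|/h_\ell)^{-1}$. We have $\|w_T\|_\infty\le\|w_T\|_0/h_\ell$ and $\|w_T\|_{L^1}\le8h_\ell\|w_T\|_0$. For $y\in\Omega$ these bounds give the first of the inequalities

$$K|w_T|(y)\le C\|w_T\|_0\,\rho_T(y),\qquad |Kw_T(y)|\le C\|w_T\|_0\,\rho_T(y)^3 . \tag{11}$$

The second follows from the first when $|y-z_T|\le12h_\ell$, which covers $\ell=1$. Otherwise we subtract from $z\mapsto|y-z|^{-1}$ its affine Taylor polynomial at $z_T$. This does not change the integral against $w_T$, and the remainder is at most $Ch_\ell^2|y-z_T|^{-3}$ on $T$.

**Step 2.** Suppose that functions $\sigma_T\ge0$ satisfy $\sum_T\sigma_T\le B$ and $\int_\Omega\sigma_T\le Bh_\ell^2$. Then the Cauchy–Schwarz inequality gives

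$$\Big\|\sum_T\|w_T\|_0\,\sigma_T\Big\|_{L^2(\Omega)}\le Bh_\ell\|w\|_0 . \tag{12}$$

For $\sigma_T=\rho_T^3$ we may take $B=C$. This proves (9).

**Step 3.** Let $S(y)$ be the union of the pixel containing $y$ and all later pixels. Then

$$g^\triangle(c,w)=\int_\Omega c(y)\,K(w\chi_{S(y)})(y)\,dy .$$

In a tile order, $S(y)$ consists of whole tiles and a part of the tile containing $y$. We use the second bound in (11) for the whole tiles. For the remaining tile we use the first bound, noting that $\rho_T(y)\ge1/C$ there. Now (12) gives (10).

In the raster order, the incomplete tiles all lie in the row of tiles containing $y$. For these we use the first bound in (11). We then apply (12) with $\sigma_T$ equal to $\rho_T$ on the row of $T$ and zero elsewhere, for which $B=C\ell$. ∎

It remains to control the difference $f=a-g$. Parts (b) and (c) below adapt to tiles the paving and averaging arguments of Oswald and Zhou [13].

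**Proposition 2** *Suppose that $|f(u,v)|\le\varepsilon h\|u\|_0\|v\|_0$ on $V_J$. For $w\in V_\ell$ let*

$$X(w)=\sup\{|f^\triangle(c,w)|:\ c\in V_\ell,\ \|c\|_0=1\}.$$

*(a) In every order, $X(w)\le CJ\varepsilon h\|w\|_0$.*

*(b) There is a tile order, depending only on $f$ and $\ell$, in which $X(w)\le C\varepsilon h\|w\|_0$ for all $w$.*

*(c) In the random tile order, $\mathbb E\,X(w)^2\le C\varepsilon^2h^2\|w\|_0^2$ for each fixed $w$.*

**Proof.** (a) Halve the list of pixels $2\ell$ times, apply (8) at each stage, and add the diagonal terms.

In any tile order, the terms with $P',P$ in the same tile contribute at most $65\varepsilon h\|w\|_0$ to $X(w)$, again by (8). For (b) and (c) it therefore suffices to consider different tiles.

(b) Let $F$ be the matrix of $f$ in the orthonormal basis $\chi_P/h_\ell$. Number the pixels within each tile. For $i,j\le64$ define a matrix $H^{ij}$ indexed by the tiles. Its $(T',T)$ entry is the entry of $F$ for pixel $i$ of $T'$ and pixel $j$ of $T$. We put zero if $T'=T$ or if one of these pixels does not exist. Then $\|H^{ij}\|\le2\varepsilon h$.

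By theorem 1 and a common refinement, the tiles split into at most $r=r_0^{4096}$ classes on which all these norms are halved. We visit the classes consecutively and repeat the construction within each class. Refinement does not increase the norms, so we may require every splitting to be proper until only single tiles remain. After $s$ stages, the part of $f$ coupling different tiles has norm at most $C2^{-s}\varepsilon h$ on each class. Summing (8) over $s$ proves (b).

(c) Fix a pixel $P$ in a tile $T_0$ and put $s_T=f(\chi_P/h_\ell,w\chi_T)$. Another given tile follows $T_0$ with probability $1/2$, and two given tiles both follow it with probability $1/3$. Hence

$$\mathbb E\Big(\sum_{T\text{ after }T_0}s_T\Big)^2=\frac13\Big(\sum_{T\ne T_0}s_T\Big)^2+\frac16\sum_{T\ne T_0}s_T^2 .$$

We sum over $P$. Removing the diagonal tile blocks of $F$ leaves a matrix of norm at most $2\varepsilon h$, so the first terms add up to at most $\frac43\varepsilon^2h^2\|w\|_0^2$. The second terms add up to at most $\frac16\varepsilon^2h^2\sum_T\|w\chi_T\|_0^2$. ∎

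## 4 Approximation property of the aggregated pixels

We now split an arbitrary image into components from the spaces $W_\ell$. The Haar splitting would not serve, because it lacks the first moments and is not uniformly stable in $\|\cdot\|_*$ (see [12]). We use Lipschitz partitions of unity instead. The staggering of the tiles allows us to carry moments across tile boundaries.

**Theorem 2** *Every $v\in V_J$ can be written as $v=\sum_{\ell=1}^Jw_\ell$, with $w_\ell\in W_\ell$ and*

$$\sum_{\ell=1}^Jh_\ell\|w_\ell\|_0^2\le C\|v\|_*^2 . \tag{13}$$

**Proof. Step 1.** Let $P$ be a pixel of level $k$ with centre $z$. For $\varphi\in L^1(\Omega)$ define

$$M_P\varphi(y)=\frac{\chi_P(y)}{h_k^2}\Big[\int\varphi+\frac4{h_k}\sum_{i=1}^2\operatorname{sgn}(y_i-z_i)\int(y_i'-z_i)\varphi(y')\,dy'\Big].$$

This function lies in $V_{k+1}$, is supported in $P$, and has the same integral as $\varphi$ against every affine function. Put

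$$m_P(\varphi)=\Big|\int\varphi\Big|+h_k^{-1}\Big|\int(y-z)\varphi(y)\,dy\Big| .$$

Then $\|M_Q\varphi\|_0\le Cm_P(\varphi)/h_k$ for every pixel $Q$ of level $k$ or $k-1$ within distance $Ch_k$ of $P$.

For $1\le k\le J-2$ we make two observations.

(i) If pixels $P,Q$ of level $k$ share a side, then $M_P\varphi-M_Q\varphi$ belongs to $W_{k+1}$ or to $W_{k+2}$. Indeed, the cutting lines of level $k+1$ lie at even multiples of $h_k$, and those of level $k+2$ lie at odd multiples. The common side lies on at most one of these two families. So $P\cup Q$ is contained in a tile of one of the two levels.

(ii) If $Q$ is the pixel of level $k-1$ containing $P$, then $M_P\varphi-M_Q\varphi\in W_{k+1}$. Indeed, $Q$ has side $4h_{k+1}$ and is contained in a tile of level $k+1$.

Now let $P'$ be any pixel of level $k-1$ within distance $3h_k$ of $P$. We walk from $P$ to a child of $P'$ through a bounded number of adjacent pixels, using (i), and then apply (ii). This writes $(M_P-M_{P'})\varphi$ as a sum of boundedly many functions from $W_{k+1}\cup W_{k+2}$. Each is supported within distance $Ch_k$ of $P$ and has norm at most $Cm_P(\varphi)/h_k$.

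**Step 2.** Let $L=J-2$. For pixels of level $L$ put $\beta_P=\chi_P$. For pixels of level $k<L$ define on $\mathbb R^2$

$$\tilde\beta_P(y)=\max\Big(0,1-\frac{\operatorname{dist}(y,P)}{h_k}\Big),\qquad \beta_P=\frac{\tilde\beta_P}{\max(1,\sum_Q\tilde\beta_Q)},$$

where $Q$ runs through level $k$. These $\beta_P$ have Lipschitz constant at most $C/h_k$. On every level, $\sum_P\beta_P=1$ in $\Omega$.

Set $v_k=\sum_PM_P(\beta_Pv)$, the sum being over level $k$. Then

$$v=v_0+\sum_{k=1}^L(v_k-v_{k-1})+(v-v_L).$$

We have $v_0\in W_1$ and $\|v_0\|_0^2\le CS_0$, where $S_0=m_\Omega(\beta_\Omega v)^2$. The affine moments of $v-v_L$ vanish on every pixel of level $L$. Hence $v-v_L\in W_J$, and also $\|v-v_L\|_0\le C\|v\|_0$. Finally,

$$v_k-v_{k-1}=\sum_{P,P'}(M_P-M_{P'})(\beta_P\beta_{P'}v),$$

where $P,P'$ have levels $k,k-1$ and distance at most $3h_k$. By step 1 and the bounded overlap of the supports, this is the sum of an element of $W_{k+1}$ and an element of $W_{k+2}$. Their squared norms are at most $CS_k$, where

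$$S_k=h_k^{-2}\sum_{P,P'}m_P(\beta_P\beta_{P'}v)^2 .$$

The Cauchy–Schwarz inequality gives $S_L\le C\|v\|_0^2$. Collecting terms by level, we obtain a splitting with

$$\sum_\ell h_\ell\|w_\ell\|_0^2\le Ch\|v\|_0^2+C\sum_{k<L}h_kS_k . \tag{14}$$

**Step 3.** Let $k<L$. The moments in $S_k$ have the form $(v,\varphi_i)$, where $|\varphi_i|\le C$ and $|\nabla\varphi_i|\le C/h_k$ on $\mathbb R^2$. The supports of the $\varphi_i$ have diameter at most $Ch_k$ and bounded overlap. Thus every combination $\varphi=\sum_i\alpha_i\varphi_i$ satisfies

$$\|\varphi\|_0^2+h_k^2\|\nabla\varphi\|_0^2\le Ch_k^2\sum_i\alpha_i^2 .$$

By duality and Plancherel's theorem,

$$S_k\le Ch_k^{-2}\sum_i(v,\varphi_i)^2\le C\int\frac{|\hat v(\xi)|^2}{1+h_k^2|\xi|^2}\,d\xi .$$

Since $\sum_kh_k(1+h_k^2|\xi|^2)^{-1}\le C/|\xi|$, the last sum in (14) is at most $C\|v\|_*^2$ by (3). The term $h\|v\|_0^2$ is bounded by (4). ∎

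## 5 Convergence of the V-cycle for inconsistent systems

**Assumption 1.** *There are $\varepsilon\ge0$ and $\gamma>0$ such that*

$$|a(u,v)-g(u,v)|\le\varepsilon h\|u\|_0\|v\|_0\quad\text{on }V_J,\qquad \|A\chi_P\|^2\ge\gamma h_\ell^3$$

*for every pixel $P$ of every level $\ell$.*

No condition on the rank of $A$ is imposed. For given orders, let $\eta$ be a number such that $|f^\triangle(c,w)|\le\eta h\|c\|_0\|w\|_0$ on every level. By proposition 2 we may always take $\eta=CJ\varepsilon$, and for suitable tile orders $\eta=C\varepsilon$. We measure the residual of the normal equations by

$$\mathcal R(x)=\sup_{0\ne v\in V_J}\frac{\langle b-Ax,Av\rangle}{\|v\|_*}=\sup_{0\ne v\in V_J}\frac{a(e,v)}{\|v\|_*}.$$

**Theorem 3** *Under Assumption 1, the V-cycle with any tile orders satisfies, for every $b$,*

$$\|A\bar e\|^2\le\|Ae\|^2-\frac{\gamma}{C(1+\varepsilon+\eta)^2}\,\mathcal R(x)^2 . \tag{15}$$

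*Suppose also that for each $u\in V_J$ there is $u'\in V_J$ with $Au'=Au$ and $\lambda\|u'\|_*^2\le\|Au\|^2$, where $\lambda>0$. Then*

$$\|A\bar e\|^2\le\Big(1-\frac{\gamma\lambda}{C(1+\varepsilon+\eta)^2}\Big)\|Ae\|^2 . \tag{16}$$

*For the raster order, both bounds hold with $J(1+\varepsilon)$ in place of $1+\varepsilon+\eta$. For the random tile order, they hold for $\mathbb E\|A\bar e\|^2$ with $1+\varepsilon$ in its place.*

**Proof.** Put $s^2=\sum_\ell h_\ell\|c_\ell\|_0^2$. By (5) and Assumption 1, $D\ge\gamma s^2$. Split $v\in V_J$ as in theorem 2. By proposition 1 and $h\le h_\ell$,

$$|a^\triangle(c_\ell,w_\ell)|\le C(1+\eta)h_\ell\|c_\ell\|_0\|w_\ell\|_0 .$$

For $k<\ell$, (9) and Assumption 1 give

$$|a(c_k,w_\ell)|\le C(1+\varepsilon)\,2^{-(\ell-k)/2}\big(h_k^{1/2}\|c_k\|_0\big)\big(h_\ell^{1/2}\|w_\ell\|_0\big).$$

We insert these bounds in (6), sum the geometric series and use (13). The result is

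$$|a(e,v)|\le C(1+\varepsilon+\eta)\,s\,\|v\|_* ,$$

which proves (15). Taking $v=e'$, the representative of $e$ given by the additional hypothesis, yields $\mathcal R(x)^2\ge\lambda\|Ae\|^2$ and hence (16). For the raster order we use the last part of proposition 1 and proposition 2(a).

For the random order the same computation gives $|a(e,v)|\le sY$, where

$$Y^2=C(1+\varepsilon)^2\|v\|_*^2+C\sum_\ell h_\ell^{-1}X(w_\ell)^2 .$$

The $w_\ell$ do not depend on the order. So $\mathbb EY^2\le C(1+\varepsilon)^2\|v\|_*^2$ by proposition 2(c), and we conclude from $a(e,v)^2\le\mathbb Es^2\,\mathbb EY^2$. ∎

If the first inequality of Assumption 1 holds with $\varepsilon\le1/10$, then (4) gives

$$\tfrac12\|u\|_*^2\le\|Au\|^2\le\tfrac32\|u\|_*^2,\qquad u\in V_J. \tag{17}$$

In that case we may take $\lambda=1/2$ and $\gamma=1/10$. Choosing for $A$ a Cholesky factor of the matrix of $g$, so that $\varepsilon=\eta=0$, we obtain the following result.

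**Corollary 1** *Consider the piecewise constant Galerkin discretization of the single layer operator on the unit square, with uniform dyadic meshes. The V-cycle with one pointwise Gauss–Seidel sweep per level, in any tile order, contracts the energy norm by a factor bounded away from $1$ uniformly in $J$.*

**Remark 1** The quantity $Ae$ is the difference between $b-Ax$ and the projection of $b$ onto the null space of $A^T$. The corresponding difference for the $y$-iterate of KE is the remainder in the smoothing inequality of [14, theorem 8]. If the V-cycle replaces $\Phi$ in KE, this remainder decays at the rate (16). For rank-deficient $A$ we do not claim that the V-cycle alone selects the minimal norm solution.

The next theorem shows that both the coarse grids and the order matter.

**Theorem 4** *Let Assumption 1 hold with $\varepsilon\le1/10$.*

*(a) For one sweep on level $J$ alone, in any order, there is $e\ne0$ with $\|A\bar e\|^2\ge(1-C/N)\|Ae\|^2$.*

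*(b) For the V-cycle in raster order there is $e\ne0$ with*

$$\|A\bar e\|^2\ge\big(1-C(\varepsilon+1/J)^2\big)\|Ae\|^2 .$$

*This remains true if the problem on level $J-1$ is solved exactly.*

**Proof.** By (17), $a$ is positive definite and $d_J(c)\le Ch\|c\|_0^2$. Define $B:V_J\to V_J$ by $(Bc,w)=a^\triangle(c,w)$. Then $(Bc,c)\ge\frac12a(c,c)\ge h\|c\|_0^2/20$, so $\|B^{-1}\|\le20/h$.

(a) Choose $e$ with $a(e,\cdot)=a^\triangle(\chi_\Omega,\cdot)$. By (7) the correction is $\chi_\Omega$, so $D\le Ch$. On the other hand $a(e,\chi_\Omega)\ge\frac12a(\chi_\Omega,\chi_\Omega)$. This implies $a(e,e)\ge\frac14a(\chi_\Omega,\chi_\Omega)\ge1/C$.

(b) Let $\psi$ take the values $(\psi_1,\dots,\psi_4)=(1,-3,3,-1)$ on the first four pixel rows. Let $\varphi$ take the values $(1,-1,-1,1)$ there, and let both vanish elsewhere. Both belong to $W_J$, and $\varphi$ is $L^2$-orthogonal to $V_{J-1}$. Moreover,

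$$\psi_i+2\sum_{j<i}\psi_j=\varphi_i,\qquad i=1,\dots,4 . \tag{18}$$

We claim that

$$B\psi=(h\ln N)\varphi+\zeta,\qquad\|\zeta\|_0\le C(1+\varepsilon J)h\|\varphi\|_0 . \tag{19}$$

The contribution of $f$ is bounded by proposition 2(a). The contribution of $g$ on a pixel $P$ is the mean over $P$ of $K(\psi\sum_{P'\preceq P}\chi_{P'})$. Above the fourth row this is the mean of $K\psi$, which is bounded by (9).

Let $P$ lie in the first four rows, let its centre have abscissa $s$, and let $y\in P$. The integral of $|y-z|^{-1}$ over any one of these rows is $2h\ln N$. The integral over the initial part of the row of $P$, up to and including $P$, is $h\ln N$. Both statements hold with an error at most $Ch(1+|\ln(s(1-s))|)$, whose mean square along the row is at most $Ch^2$. Together with (18) this proves (19).

Now choose $e$ with $a(e,\cdot)=(\varphi,\cdot)$. All coarse corrections vanish, exact or not. By (7) and (19),

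$$c_J=B^{-1}\varphi=\frac{\psi-B^{-1}\zeta}{h\ln N},\qquad D\le Ch\|c_J\|_0^2\le C\Big(\varepsilon+\frac1J\Big)^2\frac{\|\varphi\|_0^2}h .$$

Finally, (9) and (17) give $\|\varphi\|_0^4=a(e,\varphi)^2\le Ch\|\varphi\|_0^2\,a(e,e)$. Hence $\|\varphi\|_0^2/h\le C\,a(e,e)$, and (b) follows. ∎

Weighting the equations need not preserve Assumption 1. A cycle with half steps can be analysed under spectral equivalence alone.

**Assumption 2.** *For some $0\le\mu<1$ and all $u\in V_J$,*

$$(1-\mu)\|u\|_*^2\le\|Au\|^2\le(1+\mu)\|u\|_*^2 .$$

Any two-sided bound can be put in this form by scaling $A$ and $b$, which does not change the iterates.

**Theorem 5** *Under Assumption 2, the V-cycle with $t=1/2$ and the row-wise tile order satisfies, for every $b$,*

$$\|A\bar e\|^2\le\Big(1-\frac{(1-\mu)^2}{C(1+\mu J^2)^2}\Big)\|Ae\|^2 .$$

**Proof. Step 1.** Let $Q$ run through disjoint sets, each a union of at most three rectangles with sides parallel to the axes. We claim that

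$$\sum_Q\|u\chi_Q\|_*^2\le CJ^2\|u\|_*^2,\qquad u\in V_J. \tag{20}$$

Take first $w\in W_k$. The part of $w\chi_Q$ on the tiles contained in $Q$ belongs to $W_k$ and satisfies (9). The rest is supported in a bounded number of horizontal or vertical bands of width $8h_k$. The integral of $|y-z|^{-1}$ over such a band in $\Omega$ is at most $Ckh_k$. Schur's test therefore gives $\|w\chi_Q\|_*^2\le CJh_k\|w\chi_Q\|_0^2$.

We now split $u=\sum_kw_k$ by theorem 2. The triangle inequality gives

$$\Big(\sum_Q\|u\chi_Q\|_*^2\Big)^{1/2}\le C\sum_k(Jh_k)^{1/2}\|w_k\|_0\le CJ\|u\|_* .$$

**Step 2.** Assumption 2 means that $|f(u,v)|\le\mu\|u\|_*\|v\|_*$. Let $c\in V_\ell$ and $w\in W_\ell$. We halve the list of tiles repeatedly, in at most $2J$ stages. One stage contributes to $f^\triangle(c,w)$ a sum $\sum f(c\chi_{Q'},w\chi_Q)$ over disjoint pairs of adjacent intervals of tiles. Each interval is a union of at most three rectangles, and $w\chi_Q\in W_\ell$. By (20) and (9), the contribution is at most $C\mu J\|c\|_*h_\ell^{1/2}\|w\|_0$. Pairs of pixels in the same tile contribute at most $C\mu h_\ell\|c\|_0\|w\|_0$. With (10) and (4) we obtain

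$$|a^\triangle(c,w)|\le C(1+\mu J^2)\|c\|_*\,h_\ell^{1/2}\|w\|_0 .$$

For $k<\ell$, (9) and (4) give

$$|a(c_k,w)|\le C\big(2^{-(\ell-k)/2}+\mu\big)\|c_k\|_*\,h_\ell^{1/2}\|w\|_0 .$$

**Step 3.** We split $e$ by theorem 2 and apply (6). This yields

$$a(e,e)\le C(1+\mu J^2)\Big(\sum_\ell\|c_\ell\|_*^2\Big)^{1/2}\|e\|_* .$$

For $t=1/2$, (5) gives $D\ge\frac14(1-\mu)\sum_\ell\|c_\ell\|_*^2$. Since $(1-\mu)\|e\|_*^2\le a(e,e)$, the assertion follows. ∎

## 6 Some considerations about the scanning matrices

Let $p\ge N$ and $0<\delta\le h$. Put $\Delta=\pi/p$, $\theta_j=(j-\frac12)\Delta$ and $R_j=R_{\theta_j}$ for $j=1,\dots,p$.

### 6.1 An example satisfying Assumption 1

The *strip-integral matrix* is defined by

$$(Au)_{j,i}=(\Delta/\delta)^{1/2}\int_{i\delta}^{(i+1)\delta}R_ju(s)\,ds,\qquad i\in\mathbb Z, \tag{21}$$

with zero rows omitted. Up to a common factor, its entries are the areas of intersection of strips and pixels.

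**Proposition 3** *The matrix (21) satisfies Assumption 1 with $\gamma=1/2$ and $\varepsilon=C(\Delta+\delta)/h$. For the Z-order one may take $\eta=C(\Delta+J\delta)/h$.*

**Proof. Step 1.** Let $\Pi_\tau$ denote averaging over the intervals $[i\tau,(i+1)\tau)$. Then $\|Au\|^2=\Delta\sum_j\|\Pi_\delta R_ju\|_0^2$. Thus $f=f_1-E_\delta$, where the symmetric forms $f_1,E_\tau$ are given by

$$f_1(u,u)=\Delta\sum_j\|R_ju\|_0^2-\|u\|_*^2,\qquad E_\tau(u,u)=\Delta\sum_j\|(I-\Pi_\tau)R_ju\|_0^2 .$$

For a weight $0\le\omega\le1$ put

$$G(\theta)=\frac1{2\pi}\int_{\mathbb R}\omega(|\sigma|)\,|\hat u(\sigma\cos\theta,\sigma\sin\theta)|^2d\sigma .$$

Differentiation and polar coordinates give

$$\Big|\Delta\sum_jG(\theta_j)-\int_0^\pi G\Big|\le\Delta\int_0^\pi|G'|\le\frac\Delta\pi\int_{\mathbb R^2}\omega(|\xi|)\,|\hat u|\,|\nabla\hat u|\,d\xi . \tag{22}$$

Take $\omega=1$. Translating $u$ does not change $G$, so we may place the origin in the support of $u$. Plancherel's theorem then yields

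$$|f_1(u,u)|\le4\pi\Delta\operatorname{diam}(\operatorname{supp}u)\,\|u\|_0^2 . \tag{23}$$

**Step 2.** We show that

$$E_\tau(u,u)\le C\tau\|u\|_0^2,\qquad u\in V_J,\quad0<\tau\le h. \tag{24}$$

Take $\omega(\sigma)=\min(1,\tau^2\sigma^2)$. For $\varphi\in L^2(\mathbb R)$ we have

$$\|(I-\Pi_\tau)\varphi\|_0^2\le\frac1{2\tau}\int_{-\tau}^{\tau}\|\varphi(\cdot+s)-\varphi\|_0^2\,ds\le C\int\omega\,|\hat\varphi|^2 .$$

By the Fourier slice theorem, $E_\tau(u,u)\le C\Delta\sum_jG(\theta_j)$. Since $\omega(|\xi|)\le\tau|\xi|$, we have $\int_0^\pi G\le C\tau\|u\|_0^2$.

Now let $\varphi$ be one of $u,y_1u,y_2u$. Then

$$\int_{\mathbb R^2}\omega(|\xi|)\,|\hat\varphi|^2\le C\sup_{|z|\le\tau}\|\varphi(\cdot+z)-\varphi\|_0^2\le C\frac\tau h\|u\|_0^2 .$$

The first inequality follows by averaging $|e^{iz\cdot\xi}-1|^2$ over $|z|\le\tau$. The second holds because $u$ is constant on pixels of side $h$. Hence the right side of (22) is at most $C\Delta(\tau/h)\|u\|_0^2$. As $\Delta\le\pi h$, (24) follows. The bounds (23) and (24) give the stated $\varepsilon$.

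**Step 3.** For a pixel $P$ of level $\ell$, the function $\Pi_\delta R_j\chi_P$ has integral $h_\ell^2$ and support of length at most $4h_\ell$. Therefore $\|A\chi_P\|^2\ge\pi h_\ell^3/4$.

In the Z-order, a group of tiles that is subdivided at stage $s$ has diameter at most $C2^{-s}$. By (8) and (23), that stage contributes at most $C2^{-s}\Delta$ to the norm of $f_1^\triangle$. Pairs within a tile contribute at most $C\Delta$. So $f_1^\triangle$ has norm at most $C\Delta$. By (24) and the argument of proposition 2(a), $E_\delta^\triangle$ has norm at most $CJ\delta$. ∎

**Theorem 6** *There are absolute constants $\kappa\ge1$ and $C$ with the following property. Let $A$ be the matrix (21), with $p\ge\kappa N$ and $\delta\le h/\kappa$. Then $A$ has full column rank, and the V-cycle satisfies (2) for every $b$ and every initial vector in each of these cases:*

1. *for certain fixed tile orders, depending only on $A$;*
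2. *for the random tile order, with $\mathbb E\|A\bar e\|^2$ on the left;*
3. *for the Z-order, if also $\delta\le h/J$;*
4. *for all tile orders, if also $\delta\le h/J$ and $p\ge JN$.*

*For the raster order, (2) holds with $CJ^2$ in place of $C$. Under the sampling conditions of case 4, the order of magnitude $J^2$ cannot be improved. The work per cycle is at most a constant times the number of nonzero entries of $A$.*

**Proof.** Choose $\kappa$ so that proposition 3 gives $\varepsilon\le1/10$. Then (17) holds and theorem 3 applies with $\lambda=\gamma=1/2$. Case 2 and the raster bound follow directly. In case 1 we have $\eta\le C$ by proposition 2(b), and in case 3 by proposition 3. In case 4 we have $\varepsilon\le C/J$. Hence $\eta\le C$ by proposition 2(a), and theorem 4(b) gives the sharpness of the raster bound.

A column of level $\ell$ has at most $Cph_\ell/\delta$ nonzero entries. If the residual is updated together with $c_\ell$, the sweep on that level costs at most $Cp2^\ell/\delta$ operations. The sum over $\ell$ is at most $CpN/\delta$, and $A$ has at least $pN/\delta$ nonzero entries. Accumulating the corrections from coarse to fine takes a further $O(N^2)$ operations. ∎

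**Remark 2** The order in case 1 comes from the paving theorem, and we give no efficient construction of it. Cases 2–4 do not use that theorem.

**Remark 3** The factor $\kappa$ is unnecessary if a Tikhonov term $\alpha h\|x\|_0^2$, with fixed $\alpha>0$, is added to $\|Ax-b\|^2$. The augmented matrix satisfies Assumption 1 with $\varepsilon+\alpha$, and $\eta$ increases by at most $\alpha$. From $\|u\|_*^2\le\|Au\|^2+\varepsilon h\|u\|_0^2$ we get $\lambda=\min(1,\alpha/\varepsilon)$. So the upper bounds of theorem 6 hold for all $p\ge N$ and $\delta\le h$, with a constant depending only on $\alpha$.

### 6.2 Examples satisfying Assumption 2

By proposition 3 and (4), the matrix (21) satisfies Assumption 2 with $\mu=C(\Delta+\delta)/h$, whenever this number is less than $1$. The other usual discretization is the *line-length matrix*

$$(A'u)_{j,i}=(\Delta\delta)^{1/2}R_ju(i\delta).$$

**Proposition 4** *For even $p$, the matrix $A'$ satisfies Assumption 2 with*

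$$\mu=C\big(N/p+(\delta/h)^{1/2}\ln p\big),$$

*whenever this number is less than $1$.*

**Proof.** We index the rows of both matrices by all pairs $(j,i)$. Let $(A^{(k)}u)_{j,i}$ be $(\Delta\delta)^{1/2}$ times the mean of $R_ju$ over $[i\delta,i\delta+2^{-k}\delta)$. Then $A^{(0)}=A$. The Cauchy–Schwarz inequality and (24) give

$$\|A^{(k+1)}u-A^{(k)}u\|^2\le2^{k+1}E_{2^{-k}\delta}(u,u)\le C\delta\|u\|_0^2 .$$

The function $R_j\chi_P$ has Lipschitz constant $|\sin\theta_j\cos\theta_j|^{-1}$, which is at most $Cp$ because $p$ is even. Hence $R_ju$ has Lipschitz constant at most $CpN^2\|u\|_0$. Only $O(1/\delta)$ indices $i$ contribute in each view. For $k=\lceil\log_2(pN^2)\rceil\le C\ln p$ it follows that $\|A'u-A^{(k)}u\|\le C\delta\|u\|_0$. Summing the differences and using (4), we obtain

$$\|A'u-Au\|\le C(\delta/h)^{1/2}\ln p\,\|u\|_* .$$

The assertion now follows from the corresponding bound for $A$. ∎

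By theorem 5, the half-step cycle for $A'$ in row-wise tile order converges at a resolution-independent rate once $N/p+(\delta/h)^{1/2}\ln p\le1/(CJ^2)$.

Finally, let either matrix satisfy Assumption 2 with $\mu\le1/2$, and give the squared residuals arbitrary weights in $[1,\Lambda]$. After scaling, the weighted matrix satisfies Assumption 2 with $1-\mu=2/(1+3\Lambda)$. The half-step cycle then reduces the squared weighted error by a factor at most $1-1/(C\Lambda^2J^4)$. We do not know whether the exponent $4$ is optimal.
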